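# Non-Adaptive Junta Testing Is a Birthday Problem, and Feature Selection Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-adaptive distribution-free algorithm sees labelled samples from an unknown distribution and then makes one batch of queries to $f\colon\{0,1\}^n\to\{0,1\}$. The best known $n$-independent bounds for testing $k$-juntas in this model were $\Omega(2^{k/3})$ and $O(2^k/\varepsilon)$. We prove that the optimal cost is
$$\Theta\left(\sqrt{2^k/\varepsilon}\right)$$
for every $n$ from linear to doubly exponential in $k$, and for $\varepsilon$ down to $2^{-\Omega(k)}$. For constant $\varepsilon$ we also give a tester of cost $O(2^{0.544k})$ that works for every $n$. Feature selection takes only $(5/4)^{k+o(k)}\log n$ queries, and the base $5/4$ is optimal for algorithms with at most $2^{k/8}$ samples. So the two problems, which are equivalent given samples alone, are exponentially separated by one batch of queries.

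## 1 Introduction

Suppose a trait $f(x)$ of an organism is determined by its genome $x\in\{0,1\}^n$. We can collect specimens from the wild. We can also engineer specimens, but they take a season to grow, so we get only one batch. We would like to know whether $k$ genes explain the trait in the wild population, and if so, which genes they are.

Formally, a *non-adaptive distribution-free* algorithm receives $m$ samples $(x,f(x))$, with $x$ drawn from an unknown distribution $\mathcal D$. It then chooses $q$ points, which may depend on the samples, and receives the value of $f$ on all of them at once. Its *cost* is $m+q$. Distance is measured by $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$, and a *$k$-junta* is a function of at most $k$ variables. The two tasks, each to be solved with probability $2/3$, are:

1. **Junta testing.** Accept if $f$ is a $k$-junta. Reject if $f$ is *$\varepsilon$-far*, meaning at distance more than $\varepsilon$ from every $k$-junta.
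2. **Feature selection.** Given that $f$ is a $k$-junta, output at most $k$ variables such that some function of them is within distance $\varepsilon$ of $f$.

For $q=0$, Beretta, Harms and Koch [BHK25] proved that both tasks have sample complexity
$$\Theta\left(\frac1\varepsilon\left(\sqrt{2^k\log\tbinom nk}+\log\tbinom nk\right)\right).\tag{1}$$
For one batch of queries, they note an exponential gap dating from [CLSSX18]: testing requires $\Omega(2^{k/3})$, while the best tester whose cost is independent of $n$ uses $O(2^k/\varepsilon)$.

We study the following algorithm. All of its queries can be chosen before any is answered.

> **Algorithm 1: Probe and check.**
> 1. Query noisy copies of a few samples, and their neighbours. Let $J$ be the set of variables seen to affect $f$. For feature selection, output $J$.
> 2. For testing, also query a *table* of random points and draw more samples.
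> 3. Compare the labels of points that agree on $J$. Accept if a suitably weighted count of disagreements is small.

**Theorem 1.1 (Informal).** *Non-adaptive distribution-free junta testing costs $\Theta(\sqrt{2^k/\varepsilon})$ for $n$ from linear to doubly exponential in $k$. For constant $\varepsilon$ it costs $O(2^{0.544k})$ for every $n$, while feature selection costs $O(2^{0.322k}\log n)$.*

### 1.1 What One Batch of Queries Buys

For testing, queries save a factor of $\sqrt{\log\binom nk/\varepsilon}$ over the first term of (1). They do not change the birthday term $\sqrt{2^k}$. For feature selection they change the exponent. The table gives the costs for constant $\varepsilon$ and $4k^3\le n\le\mathrm{poly}(k)$, up to factors of $2^{o(k)}$.

| Access | Feature selection | Junta testing |
|---|---|---|
| Samples only [BHK25] | $2^{k/2}$ | $2^{k/2}$ |
| $k^2$ samples and one batch | $(5/4)^k$ | $2^k$ |
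| Any number of samples and one batch | between $2^{4k/15}$ and $(5/4)^k$ | $2^{k/2}$ |

A tester can also trade samples for queries: with $m$ samples it needs $\Theta(2^k/(\varepsilon m))$ queries. So the exponent in the old $2^k$ bound cannot be improved without drawing exponentially many samples.

### 1.2 Deciding Can Be Harder Than Searching

Testing is usually no harder than learning, because a hypothesis can be checked on a few fresh samples [GGR98]. A feature selector, however, returns no hypothesis. To check its answer $J$ on a sample $x$, we need a second point that agrees with $x$ on $J$ and is otherwise unrelated to $x$. A non-adaptive algorithm learns $J$ too late to construct that point, so it must meet one by chance. Our bounds show that this costs exponentially more than finding $J$.

### 1.3 Comparison to Earlier Work

Chen, Liu, Servedio, Sheng and Xie [CLSSX18] proved the $\Omega(2^{k/3})$ lower bound and derived the $O(2^k/\varepsilon)$ upper bound from self-correction [HK07, AW12]. The latter is still the bound quoted in [BH26]. When $n$ is moderate, (1) already gives an upper bound with exponent $1/2$. We know of no earlier $n$-independent bound with exponent below $1$.

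With full adaptivity, $\widetilde O(k/\varepsilon)$ queries suffice [Bsh19]. Under the uniform distribution, non-adaptive testing takes $\widetilde\Theta(k^{3/2})$ queries for constant $\varepsilon$ [Bla08, CSTWX18]. Learning a junta exactly takes $\Omega(2^k\log n)$ non-adaptive queries [BC18], far more than our feature selector uses.

We borrow several tools. Random partitions of the variables come from [FKRSS04]. Reading the value of a variable without learning its name is the method of implicit learning [DLM+07, CGM11], used for distribution-free junta testing in [CLSSX18, Bsh19]. Viewing a fixed variable set as a distribution testing problem follows [BHK25]. Our hard instances for testing are those of [CLSSX18], with adjusted parameters and a sharper analysis.

We do not determine the exponent when $n$ is unrestricted. Our bounds place it in $[0.5,\,0.544]$, where previously it was known to lie in $[1/3,\,1]$. Our testers also have two-sided error, whereas the $O(2^k/\varepsilon)$ tester is one-sided.

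### 1.4 Proof Overview

Throughout, $0<\varepsilon\le1/4$, $n>k$, and logarithms are base 2. We write $\Lambda$ for a factor of the form $2^{O(\sqrt{k\log(1/\varepsilon)})}\,\mathrm{poly}(k/\varepsilon)$, which is $2^{o(k)}$ when $\varepsilon=2^{-o(k)}$. The formal statements are as follows.

**Theorem 1.2 (Tight bounds for testing).** *There are constants $c,C>0$ such that the following holds whenever $k\ge C$, $\;400k\le n\le2^{2^{k/6}}$ and $\varepsilon\ge2^{-ck}$.*

1. *The optimal cost of non-adaptive distribution-free $k$-junta testing is $\Theta(\sqrt{2^k/\varepsilon})$.*
2. *If also $n\ge4k^3$ and $Ck/\varepsilon\le m\le c\sqrt{2^k/\varepsilon}$, the optimal number of queries for a tester with $m$ samples is $\Theta(2^k/(\varepsilon m))$.*

**Theorem 1.3 (Testing for every $n$).** *For all $n,k,\varepsilon$ and every integer $q_0$ with $(17/8)^{k/2}\le q_0\le2^k$, there is a non-adaptive distribution-free $k$-junta tester with $\mathrm{poly}(k/\varepsilon)\cdot2^k/q_0$ samples and $\Lambda q_0$ queries. In particular, there is one of cost*
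$$\Lambda\cdot(17/8)^{k/2}=\Lambda\cdot2^{0.5437\ldots k}.$$

**Theorem 1.4 (Feature selection).** *There is a non-adaptive feature selector with $O(k/\varepsilon)$ samples and $\Lambda(5/4)^k\log n$ queries. Conversely, let $n\ge100k^2$. Every non-adaptive feature selector with at most $2^{k/8}$ samples makes $\Omega((5/4)^k/k^3)$ queries, and every non-adaptive feature selector has cost $\Omega(2^{4k/15})$.*

#### 1.4.1 Upper Bounds

A set of $t$ variables can be ignored if re-randomizing them rarely changes the label of a sample. Re-randomizing flips about $t/2$ of them. So if they cannot be ignored, we will notice one of them by flipping up to about $t/2$ of them and none of the other $k-t$. Random noise does this once in about $\binom k{t/2}2^{-t}\le(5/4)^k$ attempts. This gives the feature selector.

The selected set $J$ is only approximately sufficient. We therefore cannot reject, as [BHK25] do, on seeing one pair of samples that agree on $J$ and have different labels. Instead we estimate the error of a predictor that uses earlier samples on common values of $x_J$ and the table on rare ones.

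To remove the dependence on $n$, we read the samples on $J$ without naming the variables. We do not know in advance which attempts will succeed, so the cost of finding a variable is paid again for every sample. This is affordable because the two costs pull in opposite directions. If some needed variable is very hard to find, then many others can be ignored, and fewer samples are required. With $t$ variables ignored and a table of size $q_0$, the reading cost is about
$$\frac{2^{k-t}}{q_0}\cdot\binom k{t/2}2^{-t}\le\frac{(17/8)^k}{q_0}.$$

#### 1.4.2 Lower Bounds

In both lower bounds, a query is informative only if it agrees with a sample on a hidden set of variables. A query can be tailored to raise this probability for a few samples. We show that no query can do so for many samples at once, which improves on a worst-case union bound over all pairs.

## 2 Upper Bounds

### 2.1 Distribution Testing: Checking Against a Table

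Let $P$ and $Q$ be distributions on $[K]\times\{0,1\}$. We call the first coordinate the *cell* and the second the *label*. Assume that the cell is uniform under $Q$. Define
$$d_u=\min\{P(u,0),P(u,1)\},\qquad e_u=P(u,0)\,Q(1\mid u)+P(u,1)\,Q(0\mid u),$$
and let $d(P)=\sum_ud_u$ and $\mathrm{err}(P,Q)=\sum_ue_u$.

Thus $d(P)$ is the least error with which the label can be predicted from the cell. It is the distance to "supported on one per pair" in [BHK25]. The quantity $\mathrm{err}(P,Q)$ is the error of predicting with $Q$. Note that $e_u\ge d_u$.

**Lemma 2.1 (Table check).** *Suppose $\varepsilon m\ge10^5$ and $\varepsilon mq\ge10^5K$. There is a test using $2m$ draws from $P$ and $q$ draws from $Q$ that, with probability at least $0.99$, accepts if $\mathrm{err}(P,Q)\le\varepsilon/600$ and rejects if $d(P)\ge\varepsilon$.*

*Proof.* Let $H$ be the set of cells seen in the first $m$ draws from $P$. For $u\in H$, let $h(u)$ be the first label seen with $u$. Write $(u_j,y_j)$ for the other $m$ draws from $P$, and $(u'_l,y'_l)$ for the draws from $Q$. Set
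$$Z_1=\frac1m\,\#\{j:u_j\in H,\ y_j\ne h(u_j)\},\qquad Z_2=\frac K{mq}\,\#\{(j,l):u_j=u'_l\notin H,\ y_j\ne y'_l\}.$$
Accept if and only if $Z_1+Z_2<\varepsilon/2$. Given the first $m$ draws, the means of $Z_1$ and $Z_2$ are
$$\sum_{u\in H}P(u,1-h(u))\qquad\text{and}\qquad\sum_{u\notin H}e_u.\tag{2}$$

*Completeness.* Given $u\in H$, the label $h(u)$ has law $P(\cdot\mid u)$. So $u$ contributes at most $2P(u,0)P(u,1)/P(u)\le2d_u$ to $\mathbb E[Z_1]$. Hence $\mathbb E[Z_1+Z_2]\le3\,\mathrm{err}(P,Q)\le\varepsilon/200$, and Markov's inequality applies.

*Soundness.* Call $u$ *heavy* if $P(u)>10/m$. A heavy cell lies outside $H$ with probability at most $e^{-10}$. By Markov's inequality, except with probability $4e^{-10}$, the heavy cells outside $H$ contribute at most $d(P)/4$ to $\sum_ud_u$. Fix first draws for which this holds.

Let $A$ be the set of cells that are neither heavy nor in $H$. Let $Z_2'\le Z_2$ count only cells in $A$. Write $\mu_1,\mu_2$ for the means of $Z_1,Z_2'$. As in (2),
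$$\mu:=\mu_1+\mu_2\ge\sum_{u\in H\cup A}d_u\ge3\varepsilon/4.$$

We have $\mathrm{Var}\,Z_1\le\mu_1/m$. The variable $Z_2'$ is the average, over all $mq$ pairs, of
$$\phi=K\cdot\mathbf 1[u=u'\in A,\ y\ne y'].$$
Here $\phi\le K$, $\;\mathbb E[\phi\mid u,y]\le1$ and $\mathbb E[\phi\mid u',y']\le10K/m$. All three are non-negative with mean $\mu_2$. Two terms of the average are independent unless they share a draw, so
$$\mathrm{Var}\,Z_2'\le\frac{\mathbb E[\phi^2]}{mq}+\frac{\mathbb E\big[\mathbb E[\phi\mid u,y]^2\big]}m+\frac{\mathbb E\big[\mathbb E[\phi\mid u',y']^2\big]}q\le\mu_2\left(\frac1m+\frac{11K}{mq}\right).$$
It follows that $\mathrm{Var}(Z_1+Z_2')\le24\mu\varepsilon/10^5$. Acceptance requires $Z_1+Z_2'<2\mu/3$. By Chebyshev's inequality this has probability at most $216\varepsilon/(10^5\mu)<0.003$. ∎

### 2.2 Probing Near the Samples

Set
$$\eta=\varepsilon/600,\qquad\Delta=\left\lceil\sqrt{k\ln(4/\eta)}\right\rceil,\qquad s=100k^2.$$
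All our algorithms begin with the same *setup*. Assign each variable independently and uniformly to one of $s$ blocks $B_1,\dots,B_s$, and draw $m_0=\lceil8(k+5)/\eta\rceil$ *reference samples*. For $w\in\{0,1\}^s$, let $\hat w\in\{0,1\}^n$ be the string that equals $w_b$ throughout $B_b$. For a set $W$ of variables, $x\oplus W$ is $x$ with those variables flipped.

**Definition 2.2 (Probe).** A *probe* at $x$ draws $\sigma$ uniformly from $[0,1]$, draws $w\in\{0,1\}^s$ with independent $\mathrm{Ber}(\sigma)$ bits, and sets $a=x\oplus\hat w$. It queries $a$ and every $a\oplus B_b$. It *exposes* block $b$ if $f(a)\ne f(a\oplus B_b)$.

For $0\le t\le k+1$, define
$$\Gamma_t=\max_{0\le j\le t/2+\Delta}\binom kj4^{-j},\qquad N_t=\frac{4(k+1)^4\,16^\Delta}\eta\,\Gamma_t.$$
Both are non-decreasing in $t$, and $N_t\le\Lambda\Gamma_t$. A *$t$-search* consists of $\lceil N_t\ln(100k)\rceil$ independent probes at each reference sample.

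**Proposition 2.3.** *We have $\Gamma_t\le(5/4)^k$ and $2^{k-t}\,\Gamma_t\le4^\Delta(17/8)^k$.*

*Proof.* The first bound is the binomial theorem. For the second, $j\le t/2+\Delta$ implies $2^{-t}\le4^{\Delta-j}$. Therefore
$$2^{k-t}\binom kj4^{-j}\le4^\Delta2^k\binom kj16^{-j}\le4^\Delta2^k(17/16)^k.\qquad∎$$

For the rest of this subsection, $f$ is a $k$-junta. Fix a set $R$ of exactly $k$ variables containing all the relevant ones. For $J\subseteq R$ and uniformly random $z\in\{0,1\}^n$, put
$$\mathrm{err}_x(J)=\Pr_z\big[f(x_J,z_{[n]\setminus J})\ne f(x)\big],\qquad\mathrm{err}(J)=\mathbb E_{x\sim\mathcal D}[\mathrm{err}_x(J)].$$
Call the setup *good* if:

- the variables of $R$ lie in distinct blocks; and
- every $J\subseteq R$ with $\mathrm{err}_x(J)\le\eta/2$ at all reference samples $x$ has $\mathrm{err}(J)\le\eta$.

The first condition fails with probability at most $\binom k2/s<0.01$. By the Chernoff bound, the second fails with probability at most $2^ke^{-\eta m_0/8}<0.01$.

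Fix a good setup. Only blocks containing a variable of $R$ can be exposed, so we may speak of exposing that variable. Let $p_v$ be the maximum, over the reference samples $x$, of the probability that a probe at $x$ exposes $v$. By a union bound,
$$\text{with probability at least }0.99,\text{ a $t$-search exposes every }v\text{ with }p_v>1/N_t.\tag{3}$$

**Lemma 2.4 (Rarely exposed variables can be ignored).** *Let $U\subseteq R$ have size $t$, and suppose $p_v\le1/N_t$ for all $v\in U$. Then $\mathrm{err}(R\setminus U)\le\eta$.*

*Proof.* Fix a reference sample $x$. It suffices to show that $\mathrm{err}_x(R\setminus U)\le\eta/2$.

Say that $v$ is *pivotal* at $W\subseteq R$ if flipping $v$ changes the value of $f$ at $x\oplus W$. A probe flips exactly the subset $W$ of $R$ with probability
$$\int_0^1\sigma^{|W|}(1-\sigma)^{k-|W|}\,d\sigma=\frac1{(k+1)\binom k{|W|}}.$$
So $v$ is pivotal at no more than $p_v(k+1)\binom kj$ sets of size $j$.

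Let $j\le\min\{t,\,t/2+\Delta\}$ and $j'=\min\{j,t-j\}$. Then $j'\ge j-2\Delta$ and $2j'\le t\le k$, so
$$\binom tj\ge\binom{2j'}{j'}\ge\frac{4^{j'}}{k+1}\ge\frac{4^j}{(k+1)16^\Delta}.$$
Order $U$ uniformly at random, and let $W_j$ consist of its first $j$ elements. For each $v\in U$ and each $j$ in the range above,
$$\Pr[v\text{ is pivotal at }W_j]\le\frac{(k+1)\binom kj}{N_t\binom tj}\le\frac{(k+1)^216^\Delta\,\Gamma_t}{N_t}=\frac\eta{4(k+1)^2}.\tag{4}$$

Now draw $T\sim\mathrm{Bin}(t,1/2)$ independently. Then $W_T$ is a uniformly random subset of $U$, so
$$\mathrm{err}_x(R\setminus U)=\Pr[f(x\oplus W_T)\ne f(x)].$$
This event implies that either $T>t/2+\Delta$, or some $v\in U$ is pivotal at some $W_j$ covered by (4). By Hoeffding's inequality, the first has probability at most $e^{-2\Delta^2/k}\le\eta/4$. By a union bound over $v$ and $j$, the second has probability at most $\eta/4$. ∎

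The next lemma relates the number of variables we keep to the difficulty of finding them.

**Lemma 2.5 (Cut lemma).** *There are $i\in\{0,\dots,k\}$ and $J\subseteq R$ with $|J|=i$ such that $\mathrm{err}(J)\le\eta$ and $p_v>1/N_{k-i+1}$ for every $v\in J$.*

*Proof.* List $R$ as $v_1,\dots,v_k$ in non-increasing order of $p_v$. Let $i$ be the least index in $\{0,\dots,k-1\}$ with $p_{v_{i+1}}\le1/N_{k-i}$, or let $i=k$ if there is none. Take $J=\{v_1,\dots,v_i\}$.

Lemma 2.4 applies to $R\setminus J$ and gives $\mathrm{err}(J)\le\eta$. If $i\ge1$, minimality gives $p_{v_i}>1/N_{k-i+1}$, and the ordering extends this to all of $J$. ∎

### 2.3 Feature Selection, and Testing by Naming the Variables

*Proof of the upper bound in Theorem 1.4.* Give the variables distinct names of $\lceil\log n\rceil$ bits, and let $E_j$ be the set of variables whose $j$th bit is 1. Perform the setup and a $k$-search. For every probe point $a$, block $b$ and position $j$, also query $a\oplus(B_b\cap E_j)$.

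For each exposed block, take the first probe that exposed it. Decode the name whose $j$th bit is
$$f(a)\oplus f(a\oplus(B_b\cap E_j)).$$
Output the set $J$ of decoded variables. Abort if more than $k$ blocks are exposed or if a name is invalid. By Proposition 2.3, the number of queries is $\Lambda(5/4)^k\log n$.

Suppose $f$ is a $k$-junta and the setup is good. Then $J$ is exactly the set of exposed variables. By (3), with probability at least $0.99$, every $v\in R\setminus J$ has $p_v\le1/N_k\le1/N_{|R\setminus J|}$. So by Lemma 2.4, $\mathrm{err}(J)\le\eta$ with overall probability at least $0.97$. In that case some fixed $z$ makes $x\mapsto f(x_J,z_{[n]\setminus J})$ a function of $J$ within distance $\eta$ of $f$. ∎

*Proof of the upper bounds in Theorem 1.2.* Let $m,q$ satisfy the hypotheses of Lemma 2.1 with $K=2^k$. Run the feature selector. Also draw $2m$ fresh samples, and include $q$ uniformly random points in the same batch of queries.

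Reject if the selector aborts. Otherwise apply Lemma 2.1, where $P$ is the law of $(x_J,f(x))$ for $x\sim\mathcal D$, and $Q$ is the law of $(z_J,f(z))$ for uniform $z$. The data used here are independent of $J$.

If $f$ is a $k$-junta, then $\mathrm{err}(P,Q)=\mathrm{err}(J)\le\eta$ with probability at least $0.97$. If $f$ is $\varepsilon$-far, then $d(P)\ge\varepsilon$ because $|J|\le k$. So the tester is correct.

Since $\log(5/4)+1/6<0.49$, the selector costs at most $2^{k/2}$ when $c$ is small and $k$ is large. Part 1 follows by taking $m=q=\Theta(\sqrt{2^k/\varepsilon})$. For part 2, the reference samples use at most half of the sample budget when $C$ is large. Give the remainder to the table check, which then needs $O(2^k/(\varepsilon m))$ queries. ∎

### 2.4 Testing Without Naming the Variables

We use one published result [FKRSS04]. There is a non-adaptive test with $O(1)$ queries that always accepts a 1-junta, and that rejects with probability at least $2/3$ any function that is $1/10$-far from all 1-juntas under the uniform distribution. Together with self-correction [BLR93], it gives the following standard subroutine.

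**Lemma 2.6 (Reader).** *There is a non-adaptive procedure that, given query access to $g\colon\{0,1\}^n\to\{0,1\}$, strings $x_1,\dots,x_r$ and $\delta<1/2$, makes $O(r\log(r/\delta))$ queries and either aborts or outputs $r$ bits. It has the following properties.*

1. *If $g$ is a variable $v$ or its negation, the output is always $(x_1)_v,\dots,(x_r)_v$.*
2. *Every $g$ determines a 1-junta $\lambda_g$ such that, with probability at least $1-\delta$, the procedure either aborts or outputs $\lambda_g(x_1),\dots,\lambda_g(x_r)$.*

*Proof.* Run the 1-junta test $O(\log(1/\delta))$ times, and abort if it ever rejects. For each $j$, output the majority value of $g(z\oplus x_j)\oplus g(z)$ over $O(\log(r/\delta))$ uniformly random strings $z$. Property 1 is immediate.

If $g$ is $1/10$-far from all 1-juntas, the procedure aborts with probability at least $1-\delta$, and we set $\lambda_g=0$. Otherwise, let $\ell$ be a 1-junta within $1/10$ of $g$, and set $\lambda_g(x)=\ell(x)\oplus\ell(0^n)$. Since $\ell$ is affine, each vote equals $\lambda_g(x_j)$ with probability at least $4/5$. A Chernoff bound gives property 2. ∎

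For a point $a$ and a block $b$, let $g_{a,b}(z)$ be the value of $f$ at the string that equals $z$ on $B_b$ and equals $a$ elsewhere. Set
$$m_i=\left\lceil10^5\varepsilon^{-1}\max\{1,\,2^i/q_0\}\right\rceil.$$

> **Algorithm 2: Tester for every $n$.** Perform the setup. Then, independently for each *level* $i=0,\dots,k$, make the following queries.
> 1. Perform a $(k-i+1)$-search.
> 2. Prepare $O(k)$ independent data sets. Each has $2m_i$ fresh samples and $q_0$ table entries $(w,f(\hat w))$, with $w$ uniform in $\{0,1\}^s$.
> 3. For every probe point $a$ of step 1 and every block $b$, run the reader on $g_{a,b}$ and all the samples of step 2, with $\delta=1/(100(k+1)^2)$.
>
> After receiving the answers, process each level as follows.
>
> 4. Let $I$ be the set of blocks exposed at this level. For $b\in I$, keep only the reader belonging to the first probe that exposed $b$. Discard the level if $|I|>k$ or if a kept reader aborted.
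> 5. For each $J\subseteq I$ of size $i$, run the table check on every data set and take the majority verdict. The cell of a sample consists of its bits from the kept readers of $J$. The cell of a table entry is $w_J$.
>
> Accept if some majority verdict accepts. Otherwise reject.

Since the table points are constant on blocks, their cells are known without any reading.

*Proof of Theorem 1.3.* No query depends on an earlier answer, so the tester is non-adaptive. Choose the number of data sets so that a majority vote reduces the error in Lemma 2.1 to $1/(100(k+1)2^k)$.

*Cost.* The number of samples is $\mathrm{poly}(k/\varepsilon)\cdot2^k/q_0$. The tables use $O(k^2q_0)$ queries. By Proposition 2.3, the probes and readers at level $i$ use at most
$$\mathrm{poly}(k/\varepsilon)\,N_{k-i+1}\,m_i\le\Lambda\,\Gamma_{k-i+1}\left(1+\frac{2^i}{q_0}\right)\le\Lambda\left((5/4)^k+\frac{(17/8)^k}{q_0}\right)$$
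queries. This is at most $\Lambda q_0$, because $5/4<\sqrt{17/8}$ and $q_0\ge(17/8)^{k/2}$.

*Completeness.* Let $f$ be a $k$-junta and suppose the setup is good. Take $i$ and $J$ from Lemma 2.5. By (3), level $i$ exposes all of $J$ with probability at least $0.99$.

At most $k$ blocks are exposed. Each kept function $g_{a,b}$ is the variable of $R$ in $B_b$ or its negation. So the level is not discarded, and its kept readers return the true values of those variables.

The restriction of $\hat w$ to $R$ is uniform. Hence the check for the blocks of $J$ has $\mathrm{err}(P,Q)=\mathrm{err}(J)\le\eta$. Altogether, the tester accepts with probability at least $0.96$.

*Soundness.* Let $f$ be $\varepsilon$-far. Condition on the setup and on all the probes. This fixes the set $I$ at each level. It also fixes a 1-junta $\lambda_b$ for each kept reader, by Lemma 2.6. The data sets are independent of everything we have conditioned on.

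Consider an idealized execution in which no reader aborts and the cell of a sample $x$ is $(\lambda_b(x))_{b\in J}$. This cell depends on at most $k$ variables of $x$, so $d(P)\ge\varepsilon$. The table cells are uniform. There are at most $(k+1)2^k$ pairs $(i,J)$, so the idealized execution accepts with probability at most $0.01$.

At most $k(k+1)$ readers are kept at levels with $|I|\le k$. Except with probability $0.01$, each of them either aborts or outputs the idealized bits. In that case the real execution accepts only if the idealized one does. So the tester accepts with probability at most $0.02$. ∎

## 3 Lower Bounds for Testing and Feature Selection

We give distributions over inputs, so we may assume the algorithm is deterministic. It is also enough to prove each bound for the smallest stated $n$. Further variables can be fixed to 0 under $\mathcal D$ and ignored by $f$, which does not change the distance to juntas. In this section $k$ is sufficiently large.

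### 3.1 No Query Is Close to Many Samples

We will apply the next lemma with $\psi(y,z)$ equal to the probability that the query $y$ reveals something about the sample $z$.

**Lemma 3.1.** *Let $\psi\colon\{0,1\}^n\times\{0,1\}^n\to[0,\theta]$ satisfy $\mathbb E_z[\psi(y,z)]\le\mu$ for every $y$, where $z$ is uniform. Let $z_1,\dots,z_M$ be independent and uniform. With probability at least $1-(2/e)^n$, every $y\in\{0,1\}^n$ satisfies*
$$\sum_{j=1}^M\psi(y,z_j)\le2M\mu+n\theta.$$

*Proof.* Fix $y$. Since $e^u\le1+2u$ on $[0,1]$,
$$\mathbb E\Big[\exp\Big(\sum_j\psi(y,z_j)/\theta\Big)\Big]\le\exp(2M\mu/\theta).$$
By Markov's inequality, the bound fails for $y$ with probability at most $e^{-n}$. Now take a union bound over $y$. ∎

### 3.2 Lower Bound for Testing

**Lemma 3.2.** *Suppose a non-adaptive tester uses $m$ samples and $q$ queries, and let $M=400\varepsilon m+1$. Assume that either*

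*(a) $n\ge4k^3$, or*

*(b) $n\ge400k$ and $q\le2^{0.7k}$.*

*Then $M(M+q)\ge2^k/1000$.*

*Proof.* Suppose $M(M+q)<2^k/1000$. Set $\gamma=1/k$ in case (a) and $\gamma=1/10$ in case (b), and take $n=4k/\gamma^2$. Call two strings *near* if their Hamming distance is at most $(1/2-\gamma)n$. A uniform string is near a given string with probability at most $e^{-2\gamma^2n}=e^{-8k}$.

Let $L=4^k$. Choose the following independently and uniformly:

- *centres* $z_1,\dots,z_L\in\{0,1\}^n$ and bits $\beta_1,\dots,\beta_L$;
- a set $J$ of $k$ variables;
- a function $h\colon\{0,1\}^J\to\{0,1\}$.

The distribution $\mathcal D$ outputs $z_1$ with probability $1-4\varepsilon$, and otherwise outputs a uniformly chosen one of $z_2,\dots,z_L$. The two inputs are $f_{\rm yes}(y)=h(y_J)$ and
$$f_{\rm no}(y)=\begin{cases}\beta_j&\text{for the least $j$ such that $y$ is near $z_j$ and }y_J=(z_j)_J,\\ h(y_J)&\text{if there is no such }j.\end{cases}$$

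**Claim 3.3.** *With probability $1-o(1)$, we have $f_{\rm no}(z_j)=\beta_j$ for all $j$, and $f_{\rm no}$ is $\varepsilon$-far.*

*Proof of claim.* Except with probability $L^2e^{-8k}=o(1)$, no two centres are near. This gives the first statement.

A fixed junta disagrees with $\beta_j$ on at most a quarter of $z_2,\dots,z_L$ with probability at most $e^{-(L-1)/8}$. There are at most $n^k2^{2^k}$ juntas, so a union bound gives the second statement. ∎

With probability at least $0.99$, at most $400\varepsilon m$ of the samples use an index other than 1. Condition on such a sequence of indices, and let $I$ be the set of indices in it, so that $|I|\le M$.

We compare both inputs to an *ideal run*. In it, the sample $z_j$ has label $\beta_j$. A query $y$ is answered by $\beta_j$ for the least $j\in I$ with $y_J=(z_j)_J$, or by $h(y_J)$ if there is none. The queries of the ideal run depend only on $(z_j,\beta_j)_{j\in I}$. In particular, they are independent of $J$ and of the other centres.

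*The yes-input is close to the ideal run.* Except with probability $M^22^{-k}\le0.001$, the strings $(z_j)_J$ for $j\in I$ are distinct. Given this, the ideal labels and answers are those of a uniformly random function of the variables $J$. So they have the same law as under $f_{\rm yes}$.

*The no-input is close to the ideal run.* Use the same random choices for both. When Claim 3.3 holds, the labels agree, and so do the queries. An answer can then differ in only two ways:

1. Some query is near a centre $z_j$ with $j\notin I$.
2. Some query $y$ and some $j\in I$ have $y_J=(z_j)_J$, although $y$ is not near $z_j$.

The first event has probability at most $qLe^{-8k}=o(1)$. For the second, define
$$\psi(y,z)=\mathbf 1[y\text{ is not near }z]\cdot\Pr_J[y_J=z_J].$$
Then $\psi\le(1/2+\gamma)^k$ and $\mathbb E_z[\psi(y,z)]\le2^{-k}$.

In case (a), $\psi\le e^22^{-k}$, so the second event has probability at most $e^2qM2^{-k}<0.008$. In case (b), Lemma 3.1 bounds its probability by
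$$o(1)+q\left(2M2^{-k}+n\cdot0.6^k\right)\le0.002+o(1),$$
since $0.6<2^{-0.73}$.

The algorithm's views under $f_{\rm yes}$ and $f_{\rm no}$ are therefore within total variation distance $0.02+o(1)$. A tester must distinguish them with advantage $1/3-o(1)$, a contradiction. ∎

*Proof of the lower bounds in Theorem 1.2.* Take $c\le0.4$, so that $\sqrt{2^k/\varepsilon}\le2^{0.7k}$. Let the tester have cost $T$. If $T>2^{0.7k}$, part 1 holds. Otherwise case (b) gives $(\varepsilon T+1)(T+1)=\Omega(2^k)$, and hence $T=\Omega(\sqrt{2^k/\varepsilon})$.

For part 2, we have $M\le401\varepsilon m$, and so $M^2\le2^k/2000$ when $c$ is small. Case (a) then gives $q=\Omega(2^k/(\varepsilon m))$. ∎

**Remark 3.4.** Lemma 3.2 places no upper limit on $n$, so it also matches Theorem 1.3. Fix $\varepsilon$ and $0<\alpha\le0.456$. For every $n\ge4k^3$, the optimal number of queries with $2^{\alpha k}$ samples is $2^{(1-\alpha+o(1))k}$. The exponent is open only when $n$ is at least doubly exponential in $k$ and the tester draws more than $2^{0.456k}$ samples.

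### 3.3 Lower Bound for Feature Selection

**Lemma 3.5.** *Let $n\ge100k^2$, and let $a$ be an integer with $1\le a\le k/2$. A non-adaptive feature selector with $m\ge1$ samples and $q$ queries satisfies*
$$q\ge\frac{\binom ka4^{-a}}{10^4k^2}\qquad\text{or}\qquad m^2(m+q)\ge\frac{2^{k-2a}}{10^4}.$$

*Proof.* Suppose both inequalities fail. Take $n=100k^2$, $t=2a-1$ and $L=100m^2$. Choose uniformly random disjoint sets of variables $A$ and $U$, of sizes $k-t$ and $t$. Independently choose uniform centres $z_1,\dots,z_L$ and bits $\beta_1,\dots,\beta_L$. Writing $d_U$ for Hamming distance on $U$, define the $k$-junta
$$f(y)=\begin{cases}\beta_j\oplus\mathbf 1[d_U(y,z_j)\ge a]&\text{for the least $j$ with }y_A=(z_j)_A,\\0&\text{if there is no such }j.\end{cases}$$
To draw from $\mathcal D$, pick a uniformly random centre, flip all of $U$ with probability $1/2$, and re-randomize the variables outside $A\cup U$.

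Flipping all of $U$ preserves $\mathcal D$ and negates $f$ on its support. So every function of the variables outside $U$ is at distance $1/2$ from $f$. A correct output must therefore intersect $U$.

With probability at least $0.99$, the samples use distinct indices. Condition on such indices. For each sampled index $j$, replace $z_j$ by the sample drawn from it, and negate $\beta_j$ if $U$ was flipped in that draw. This changes neither $f$ nor $\mathcal D$. The pairs $(z_j,\beta_j)$ remain uniform, independent of each other, and independent of $(A,U)$. So we may treat the samples as the centres themselves.

In the *ideal run*, the sample $z_j$ has label $\beta_j$. A query $y$ is answered by $\beta_j$ for the least sampled $j$ with $y_A=(z_j)_A$, or by 0 if there is none. Given $A$, this run is independent of $U$. Its output therefore intersects $U$ with probability at most $kt/(n-k)\le1/99$.

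The ideal queries are independent of $A$, $U$ and the unsampled centres. The real run equals the ideal run unless one of the following occurs:

1. A sample agrees on $A$ with another centre, or a query agrees on $A$ with an unsampled centre.
2. A query $y$ and a sample $z$ satisfy $y_A=z_A$ and $d_U(y,z)\ge a$.

The first event has probability at most $(m+q)L2^{t-k}\le0.01$.

For the second, let $\psi(y,z)$ be its probability over $(A,U)$ for a fixed pair $y,z$. Then $\mathbb E_z[\psi(y,z)]\le2^{t-k}$. To bound $\psi$ itself, condition on $A\cup U$, and suppose $y$ and $z$ differ on $j$ of these $k$ variables. The event requires that $j\ge a$ and that all $j$ of them lie in $U$. Hence
$$\psi(y,z)\le\max_{a\le j\le k}\frac{\binom tj}{\binom kj}=\frac{\binom ta}{\binom ka}\le\frac{4^a}{\binom ka}=:\theta.$$
By Lemma 3.1, the second event has probability at most
$$o(1)+q\left(2m2^{t-k}+n\theta\right)\le0.02+o(1).$$
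So the selector succeeds with probability less than $0.1$, a contradiction. ∎

*Proof of the lower bounds in Theorem 1.4.* We may assume $m\ge1$. The term $\binom ka4^{-a}$ is largest at $a=\lfloor(k+1)/5\rfloor$, where it is at least $(5/4)^k/(k+1)$. With this $a$, the first alternative of Lemma 3.5 gives $q=\Omega((5/4)^k/k^3)$. If $m\le2^{k/8}$, the second alternative gives $q=\Omega(2^{0.35k})$, which is larger.

For unrestricted $m$, take $a=\lfloor k/10\rfloor$. The binary entropy of $1/10$ exceeds $0.468$, so the first alternative gives $q=\Omega(2^{0.268k})$. The second gives $(m+q)^3=\Omega(2^{4k/5})$. In both cases the cost is $\Omega(2^{4k/15})$. ∎

## References

- **[AW12]** N. Alon and A. Weinstein. Local correction of juntas. *Information Processing Letters*, 2012.
- **[BC18]** N. Bshouty and A. Costa. Exact learning of juntas from membership queries. *Theoretical Computer Science*, 2018. arXiv:1706.06934.
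- **[BH26]** N. Bshouty and G. Haddad. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615, 2026.
- **[BHK25]** L. Beretta, N. Harms and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
- **[Bla08]** E. Blais. Improved bounds for testing juntas. RANDOM 2008.
- **[BLR93]** M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 1993.
- **[Bsh19]** N. Bshouty. Almost optimal distribution-free junta testing. CCC 2019. arXiv:1901.00717.
- **[CGM11]** S. Chakraborty, D. García-Soriano and A. Matsliah. Efficient sample extractors for juntas with applications. ICALP 2011.
- **[CLSSX18]** X. Chen, Z. Liu, R. Servedio, Y. Sheng and J. Xie. Distribution-free junta testing. STOC 2018. arXiv:1802.04859.
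- **[CSTWX18]** X. Chen, R. Servedio, L.-Y. Tan, E. Waingarten and J. Xie. Settling the query complexity of non-adaptive junta testing. *Journal of the ACM*, 2018.
- **[DLM+07]** I. Diakonikolas, H. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. Servedio and A. Wan. Testing for concise representations. FOCS 2007.
- **[FKRSS04]** E. Fischer, G. Kindler, D. Ron, S. Safra and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 2004.
- **[GGR98]** O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.
- **[HK07]** S. Halevy and E. Kushilevitz. Distribution-free property-testing. *SIAM Journal on Computing*, 2007.
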